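\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ing}{Ing}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Linear Inequalities for Joint Rate Distortion Functions of Multivariate Gaussian Sources: A Complete List at One Distortion Level and Two Undecidability Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which linear inequalities relate the joint rate distortion functions (RDFs) of the subsets of $L$ correlated multivariate Gaussian sources, of unrestricted dimensions, under individual square-error criteria. First, when each source has one arbitrary distortion level, we answer the question for every $L$. The valid inequalities are exactly the consequences of fractional subadditivity, i.e., of inequalities of Shearer's type, and finitely many of these generate the rest. Second, we prove that no such answer exists in two neighbouring settings. With $L$ part of the input, validity is undecidable if the distortions are confined to the positive surface, a region of small distortions on which Gray's lower bound is an equality. It is also undecidable if each source may appear at three distortion levels, in ratio $1:2:4$. The former result shows that unconditional linear information inequalities for Gaussian vectors are undecidable, and so are multiplicative inequalities among block principal minors of positive definite matrices with unrestricted block sizes. Both reductions use the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
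\end{abstract}

\section{Literature Review, Problem Formulation, and Main Contributions}

\subsection{Literature Review}

Gray \cite{gray} showed that the joint, marginal and conditional RDFs of two sources obey inequalities that resemble those of entropy, for example
\begin{equation}\label{eq:gray}
R_{X_1}(\Delta_1)+R_{X_2}(\Delta_2)-I(X_1;X_2)\le R_{X_1,X_2}(\Delta_1,\Delta_2)\le R_{X_1}(\Delta_1)+R_{X_2}(\Delta_2).
\end{equation}
Joint RDFs and relations among them are used for the Gray--Wyner network \cite{gw}, lossy common information \cite{xu} and caching \cite{timo}. Xiao and Luo \cite{xiao} computed the joint RDF of two scalar Gaussian sources. Stylianou, Charalambous and Charalambous \cite{scc} treated two Gaussian vectors. They realized the optimal test channel, reduced the joint RDF to a log-determinant program, and identified a distortion region, the \emph{positive surface}, on which the lower bound in \eqref{eq:gray} is attained. Later work gives formulas for sources in canonical variable form \cite{scc2} and studies many scalar sources \cite{chen1,chen2}. These papers evaluate one RDF at a time. We return to Gray's question of how the RDFs constrain one another.

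For entropy, the corresponding question is the classification of linear information inequalities. Entropy is submodular, hence fractionally subadditive, which includes the inequalities of Han and Shearer \cite{han,mt}. It also obeys non-Shannon inequalities \cite{zy,mmrv}, and no finite list suffices for four discrete random variables (RVs) \cite{matus}. Li \cite{li} and K\"uhne and Yashfe \cite{ky} proved that \emph{conditional} information inequalities for discrete RVs are undecidable. Shadbakht and Hassibi \cite{sh} and Chan, Guo and Yeung \cite{cgy} studied the classification for Gaussian vectors, where it concerns determinantal inequalities. We know of no earlier undecidability theorem for unconditional inequalities in the Gaussian setting.

\subsection{Problem Formulation}

Let $X_i:\Omega\to\R^{p_i}$, $i\in[L]=\{1,\dots,L\}$, be zero-mean jointly Gaussian RVs with covariance $Q\succeq0$. For $S\subseteq[L]$ let $X_S=(X_i)_{i\in S}$, with covariance $Q_S$. For $\Delta\in(0,\infty)^L$ the joint RDF of $X_S$, in nats, is
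\begin{equation}\label{eq:rdf}
R_S(\Delta)=\inf\Big\{I(X_S;\widehat X_S):\ \mathbf E\|X_i-\widehat X_i\|^2\le\Delta_i,\ i\in S\Big\},\qquad R_\emptyset=0 .
\end{equation}
We abbreviate $R_{\{i\}}$ and $R_{\{i,j\}}$ to $R_i$ and $R_{ij}$. In each problem below, an inequality is \emph{valid} only if it holds for all dimensions $p_1,\dots,p_L$.

\subsubsection{One Distortion Level per Source (Problem 1)}
Find all coefficients $(c_S)$ such that, for all $Q$ and $\Delta$,
\begin{equation}\label{eq:lin}
\sum_{S\neq\emptyset}c_SR_S(\Delta)\ge0 .
\end{equation}

\subsubsection{The Positive Surface (Problem 2)}
Find all $(c_S)$ such that \eqref{eq:lin} holds whenever
\begin{equation}\label{eq:surface}
Q\succ\text{Block-diag}\Big(\frac{\Delta_1}{p_1}I_{p_1},\dots,\frac{\Delta_L}{p_L}I_{p_L}\Big).
\end{equation}
For $L=2$ this is the region of \cite[Theorem III.3]{scc}.

\subsubsection{Three Distortion Levels per Source (Problem 3)}
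Find all inequalities $\sum_jc_jR_{S_j}(\Delta^{(j)})\ge0$, with prescribed $\Delta^{(j)}\in\{1,\frac12,\frac14\}^L$, that hold for all $Q$. Since each source can be rescaled, only the ratios of its levels matter. In particular, Problem 1 is the case in which all levels equal $1$.

\subsection{Main Contributions}

\begin{enumerate}
\item The solution of Problem 1 for every $L$ (Theorem~\ref{thm:cone}). The closure of the set of vectors $(R_S(\Delta))_S$ is the polyhedral cone of fractionally subadditive set functions, and every interior point is attained exactly. The proof gives an explicit division of the joint RDF among the sources (Theorem~\ref{thm:alloc}).
\item The undecidability of Problem 2, and with it of linear information inequalities for Gaussian vectors (Theorem~\ref{thm:surface}). The idea is to read a cross-covariance matrix as a bipartite quantum state, and a splitting of a Gaussian vector into independent parts as a measurement.
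\item The undecidability of Problem 3, even for inequalities that contain only marginal RDFs and the two-source joint RDFs of \cite{scc} (Theorem~\ref{thm:three}).
\end{enumerate}
In 2) and 3) the coefficients are integers and $L$ is part of the input. Both results rest on the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}, stated below as Theorem~\ref{thm:mip}.

\section{Properties of Optimal Test Channels}

Functions of symmetric matrices are defined through their eigenvalues, and $\|\cdot\|_F$ is the Frobenius norm. We write $\ln^+=\max(\ln,0)$. The notation $\xi\in G(0,Q)$ means that $\xi$ is Gaussian with mean zero and covariance $Q$. Represent the sources as
\[
X_i=G_i\xi,\qquad \xi\in G(0,I_n),\qquad A_i=G_i\T G_i\succeq0,
\]
and define the concave function
\[
\varphi(b)=b\quad(0\le b\le1),\qquad \varphi(b)=1+\ln b\quad(b\ge1).
\]
The first lemma restates the characterization of \cite[Section III]{scc} for $L$ sources, in whitened coordinates.

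\begin{lemma}\label{lem:rdf}
(a) For each nonempty $S$,
\begin{equation}\label{eq:sdp}
2R_S(\Delta)=\min\big\{-\ln\det\Sigma:\ 0\prec\Sigma\preceq I_n,\ \tr(A_i\Sigma)\le\Delta_i,\ i\in S\big\}.
\end{equation}
The minimizer $\Sigma_S$ is unique. With $H_S=I_n-\Sigma_S$, an optimal test channel is $\widehat X_i=G_i\widehat\xi_S$, where
\begin{equation}\label{eq:real}
\widehat\xi_S=H_S\xi+V,\qquad V\in G(0,H_S-H_S^2)\ \text{independent of }\xi .
\end{equation}
(b) For all $\lambda_i\ge0$, with $B=\sum_{i\in S}\lambda_iA_i$,
\begin{equation}\label{eq:dual}
2R_S(\Delta)\ge\tr\varphi(B)-\sum_{i\in S}\lambda_i\Delta_i .
\end{equation}
There are multipliers $\lambda_i$ that give equality and satisfy
\begin{equation}\label{eq:kkt}
\Sigma_S=\max(B,1)^{-1},\qquad \lambda_i\Delta_i=\lambda_i\tr(A_i\Sigma_S),\qquad 2R_S(\Delta)=\tr\ln^+B .
\end{equation}
(c) Under \eqref{eq:surface}, $2R_S(\Delta)=\ln\det Q_S-\sum_{i\in S}p_i\ln(\Delta_i/p_i)$. Hence, for disjoint $S,T,U$,
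\begin{equation}\label{eq:mi}
I(X_S;X_T|X_U)=R_{S\cup U}+R_{T\cup U}-R_{S\cup T\cup U}-R_U .
\end{equation}
\end{lemma}

\begin{proof}
(a) Take any test channel, with $\xi-X_S-\widehat X_S$ a Markov chain, and put $\Sigma=\mathbf E\,\mathrm{cov}(\xi|\widehat X_S)\preceq I_n$. The $i$th distortion is at least $\tr(A_i\Sigma)$. The maximum entropy bound gives $I(X_S;\widehat X_S)=I(\xi;\widehat X_S)\ge-\frac12\ln\det\Sigma$. Conversely, in \eqref{eq:real} the error $\xi-\widehat\xi_S$ has covariance $\Sigma_S$ and is independent of $\widehat\xi_S$, so $I(\xi;\widehat\xi_S)=-\frac12\ln\det\Sigma_S$. The objective is strictly convex and diverges at singular matrices, so the minimizer exists and is unique.

(b) In an eigenbasis of $B$, Hadamard's inequality gives
\[
-\ln\det\Sigma+\tr(B\Sigma)\ge\sum_j\big(-\ln\Sigma_{jj}+b_j\Sigma_{jj}\big)\ge\sum_j\varphi(b_j),\qquad 0\prec\Sigma\preceq I_n .
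\]
Equality holds only at $\Sigma=\max(B,1)^{-1}$. A small multiple of $I_n$ is strictly feasible in \eqref{eq:sdp}, so Lagrange duality and complementary slackness give the claims.

(c) Apply (a) to $X_S=Q_S^{1/2}\xi$. The error covariance $Q_S^{1/2}\Sigma Q_S^{1/2}$ has determinant at most $\prod_{i\in S}(\Delta_i/p_i)^{p_i}$, by the Hadamard and arithmetic--geometric mean inequalities. By \eqref{eq:surface}, the diagonal matrix attaining this bound is feasible.
\end{proof}

\begin{remark}
If $\Sigma$ is feasible in \eqref{eq:sdp} and $\delta>0$, then $\Sigma/(1+\delta)$ is feasible for all nearby matrices $A_i$, uniformly in $\Sigma$. Thus $R_S(\Delta)$ is continuous in $(A_i)$. By adding weak independent noise to the sources, one sees that requiring $Q\succ0$ does not change Problems 1 and 3.
\end{remark}

The linear functions of $\xi$ form a Euclidean space under the covariance inner product. For a vector $Y$ of such functions, let $P_Y$ be the orthogonal projection onto the span of its coordinates. The canonical correlations $\rho_j$ of two such vectors $Y,Z$ are the nonzero singular values of $P_YP_Z$. Therefore
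\begin{equation}\label{eq:cca}
I(Y;Z)=-\half\sum_j\ln(1-\rho_j^2)\ge\half\sum_j\rho_j^2=\half\|P_YP_Z\|_F^2 .
\end{equation}
The next lemma describes the test channels when a two-source RDF is close to its largest or smallest possible value.

\begin{lemma}\label{lem:pair}
For $i\ne j$ and any $\Delta$,
\[
\text{(a)}\quad R_i+R_j-R_{ij}\ge\half\tr(H_iH_j),\qquad\qquad
\text{(b)}\quad R_{ij}-R_i\ge\tfrac14\|\Sigma_{ij}-\Sigma_i\|_F^2 .
\]
Here $\Sigma_{ij}$ and $\Sigma_i$ denote the minimizers for $S=\{i,j\}$ and $S=\{i\}$.
\end{lemma}

\begin{proof}
(a) Use the realizations $\widehat\xi_i,\widehat\xi_j$ with independent noises. Then
\[
R_{ij}\le I(\xi;\widehat\xi_i,\widehat\xi_j)=R_i+R_j-I(\widehat\xi_i;\widehat\xi_j).
\]
The two vectors have covariances $H_i,H_j$ and cross-covariance $H_iH_j$. Their canonical correlations are therefore the nonzero singular values of $H_i^{1/2}H_j^{1/2}$. Apply \eqref{eq:cca}.

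(b) On $0\prec\Sigma\preceq I_n$, the second derivative of $-\ln\det\Sigma$ in a symmetric direction $E$ is $\tr(\Sigma^{-1}E\Sigma^{-1}E)\ge\|E\|_F^2$. The matrix $\Sigma_{ij}$ lies in the convex set over which $\Sigma_i$ is optimal. Taylor's formula gives the claim.
\end{proof}

\section{Characterization of All Linear Inequalities at One Distortion Level per Source}

By \eqref{eq:kkt}, an eigenvector $e$ of $B$ with eigenvalue $b>1$ receives rate $\frac12\ln b$. We divide this rate among the sources in proportion to $\lambda_ie\T A_ie$. It turns out that no group of sources is then charged more than its own joint RDF.

\begin{theorem}[Division of the joint RDF]\label{thm:alloc}
Fix $S$ and $\Delta$, and let $\lambda$ and $B$ be as in \eqref{eq:kkt}. Put $\psi(b)=(\ln^+b)/b$, $\psi(0)=0$, and
\[
r_i=\half\lambda_i\tr\big(A_i\psi(B)\big)\ge0,\qquad i\in S .
\]
Then $\sum_{i\in S}r_i=R_S(\Delta)$, and $\sum_{i\in T}r_i\le R_T(\Delta)$ for every $T\subseteq S$.
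\end{theorem}

\begin{proof}
The first identity is $\tr(B\psi(B))=\tr\ln^+B$.

Let $B_T=\sum_{i\in T}\lambda_iA_i$. Since $0\preceq B_T\preceq B$, we can write $B_T=B^{1/2}\Gamma B^{1/2}$ with $0\preceq\Gamma\preceq I_n$. Then $B_T$ has the same eigenvalues as $\Gamma^{1/2}B\Gamma^{1/2}$. Let $(e_j)$ be an orthonormal eigenbasis of the latter matrix, and put $w_j=\Gamma^{1/2}e_j$, so that $\|w_j\|\le1$. Since $\varphi$ is concave and $\varphi(0)=0$, Jensen's inequality gives
\[
\tr\varphi(B_T)=\sum_j\varphi(w_j\T Bw_j)\ge\sum_jw_j\T\varphi(B)w_j=\tr\big(\Gamma\varphi(B)\big).
\]
This step is the trace Jensen inequality \cite{bk}. Now $\varphi(b)=b\big(1/\max(b,1)+\psi(b)\big)$, so $\varphi(B)=B^{1/2}(\Sigma_S+\psi(B))B^{1/2}$. Using \eqref{eq:kkt},
\[
\tr\varphi(B_T)\ge\tr(B_T\Sigma_S)+\tr\big(B_T\psi(B)\big)=\sum_{i\in T}\lambda_i\Delta_i+2\sum_{i\in T}r_i .
\]
Inequality \eqref{eq:dual} for the set $T$ completes the proof.
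\end{proof}

A \emph{fractional cover} of $S$ is a family $\alpha_T\ge0$, indexed by the nonempty $T\subseteq[L]$, with $\sum_{T\ni i}\alpha_T\ge1$ for every $i\in S$. Let $\mathcal F_L$ be the cone of nonnegative functions $f$ on the nonempty subsets of $[L]$ such that
\begin{equation}\label{eq:frac}
f(S)\le\sum_T\alpha_Tf(T)\qquad\text{for every $S$ and every fractional cover $\alpha$ of $S$.}
\end{equation}
It suffices to impose \eqref{eq:frac} at the finitely many vertices of each polyhedron of covers, so $\mathcal F_L$ is polyhedral. It contains the $2^L-1$ functions $S\mapsto\mathbf 1\{S\cap T\ne\emptyset\}$. These are linearly independent by M\"obius inversion, so $\mathcal F_L$ has nonempty interior. This cone, and its connection with cost division and linear programming, are classical in game theory \cite{shapley,owen,feige}.

\begin{theorem}[Solution of Problem 1]\label{thm:cone}
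(a) For every Gaussian tuple and every $\Delta$, the function $S\mapsto R_S(\Delta)$ belongs to $\mathcal F_L$.\\
(b) Every interior point of $\mathcal F_L$ equals $S\mapsto R_S(\Delta)$ for some Gaussian tuple and some $\Delta$.\\
(c) An inequality \eqref{eq:lin} is valid in Problem 1 if and only if it is a nonnegative combination of the inequalities $R_S\ge0$ and
\[
R_S\le\sum_T\alpha_TR_T,\qquad\text{$\alpha$ a vertex of the polyhedron of fractional covers of $S$.}
\]
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:alloc} and the monotonicity of \eqref{eq:sdp} in $S$,
\[
R_S=\sum_{i\in S}r_i\le\sum_T\alpha_T\sum_{i\in T\cap S}r_i\le\sum_T\alpha_TR_{T\cap S}\le\sum_T\alpha_TR_T .
\]

(b) Let $f$ be an interior point, so that $f>0$. For an integer $N$ put $\beta_T=1-e^{-2f(T)/N}\in(0,1)$. Take independent RVs $\xi_T\in G(0,I_N)$, and define
\[
X_i=\Big(\frac{\xi_T}{\sqrt{N\beta_T}}\Big)_{T\ni i},\qquad \Delta_i=\sum_{T\ni i}\frac1{\beta_T}-1>0 .
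\]
In \eqref{eq:sdp}, replace $\Sigma$ by its diagonal, and then average the diagonal within each block $T$. This preserves the constraints and does not decrease the determinant. So we may take the blocks of $\Sigma$ to be $(1-\beta_T\alpha_T)I_N$, with $0\le\alpha_T<1/\beta_T$. The $i$th distortion constraint becomes $\sum_{T\ni i}\alpha_T\ge1$. Hence $R_S(\Delta)$ is the minimum, over such fractional covers of $S$, of
\[
\sum_Tu_T(\alpha_T),\qquad u_T(t)=-\frac N2\ln(1-\beta_Tt).
\]
Since $u_S(1)=f(S)$, we have $R_S(\Delta)\le f(S)$.

For the reverse inequality put $f_N(S)=u_S'(1)$, and $f_N(T)=u_T'(0)$ for $T\ne S$. Then $f_N\to f$ as $N\to\infty$. Thus $f_N\in\mathcal F_L$ for large $N$, and one $N$ serves for all $S$. Convexity of $u_T$ and \eqref{eq:frac} for $f_N$ give
\[
\sum_Tu_T(\alpha_T)\ge f(S)-f_N(S)+\sum_T\alpha_Tf_N(T)\ge f(S).
\]

(c) By (a) and (b), the inequality is valid exactly when it holds on $\mathcal F_L$. Apply Farkas' lemma.
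\end{proof}

\begin{remark}[General sources]\label{rem:general}
Part (a) fails for general distortion measures. For finite sources with arbitrary individual distortion measures, $R_S$ is nonnegative, monotone and subadditive, and these properties imply every valid linear inequality. To see this, let $f$ be an integer-valued function with the three properties. Let $\zeta_T$ be independent uniform strings of $f(T)$ bits, and $X_i=(\zeta_T)_{T\ni i}$. A reproduction of $X_i$ is a pair $(T,s)$ with $T\ni i$. Its distortion is $\mathbf 1\{s\ne\zeta_T\}$, and we take $\Delta_i=0$. Revealing $\zeta_S$ shows that $R_S\le f(S)$ bits. Conversely, every value of $\widehat X_S$ determines the strings $\zeta_T$ of a family covering $S$, and these contain at least $f(S)$ bits in total. Hence $R_S=f(S)$ bits.
\end{remark}

\section{Undecidability on the Positive Surface and at Three Distortion Levels}

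A \emph{game} has disjoint finite question sets $\mathcal X,\mathcal Y$, an answer set $[k]$, a distribution $\mu$ on $\mathcal X\times\mathcal Y$, and a rule that says which answers $(a,b)$ lose on questions $(x,y)$. Put $\mathcal V=(\mathcal X\cup\mathcal Y)\times[k]$. Let $\mathcal L$ be the set of pairs $((x,a),(y,b))$ such that $\mu(x,y)>0$ and $(a,b)$ loses on $(x,y)$.

A \emph{strategy} consists of a unit vector $\omega$ in a tensor product of two finite-dimensional Hilbert spaces, together with operators $E_{x,a}\succeq0$ on the first space and $E_{y,b}\succeq0$ on the second, such that $\sum_aE_{z,a}=I$ for each question $z$. On questions $(x,y)$, the answers $(a,b)$ occur with probability $\langle\omega,(E_{x,a}\otimes E_{y,b})\omega\rangle$.

\begin{theorem}[{$\mathrm{MIP}^*=\mathrm{RE}$ \cite[Section 12]{mip}}]\label{thm:mip}
There is an algorithm that maps a Turing machine $M$ to a game with the following properties.\\
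(a) If $M$ does not halt, every strategy loses with probability at least $\frac12$.\\
(b) If $M$ halts, there are $n\ge1$ and orthogonal projections $\Pi_v\in\R^{n\times n}$, $v\in\mathcal V$, such that
\begin{equation}\label{eq:perfect}
\sum_a\Pi_{z,a}=I_n\quad(z\in\mathcal X\cup\mathcal Y),\qquad \Pi_u\Pi_v=0\quad\big((u,v)\in\mathcal L\big).
\end{equation}
\end{theorem}

In \cite{mip}, part (b) takes the form of a strategy that never loses and is projective and consistent. Consistency means that $(\Pi\otimes I)\omega=(I\otimes\Pi)\omega$ for every projection $\Pi$ of either player. The support of the reduced state of $\omega$ is then invariant under all these projections, and $\Pi_u\Pi_v$ vanishes on it for $(u,v)\in\mathcal L$. Restricting to this support, viewed as a real space, gives \eqref{eq:perfect}. The first identity in \eqref{eq:perfect} implies $\Pi_{z,a}\Pi_{z,a'}=0$ for $a\neq a'$.

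\subsection{The Positive Surface}

A game will give us an upper bound on $\|P_YP_Z\|_F^2$ by mutual informations. We also need a lower bound that is linear in mutual informations. The quantity $I(Y;Z)$ cannot serve, since it diverges as a canonical correlation tends to $1$. We use Ingleton's expression
\[
\Ing=I(Y;Z)-I(Y;Z|C)-I(Y;Z|D)-I(C;D).
\]

\begin{lemma}\label{lem:ing}
If $(Y,Z,C,D)$ is jointly Gaussian with positive definite covariance, then $\Ing\le2\|P_YP_Z\|_F^2$.
\end{lemma}

\begin{proof}
Let $W-(Y,Z)-(C,D)$ be a Markov chain with $J=I(W;Y,Z)<\infty$, and put $e=I(W;Y|Z)+I(W;Z|Y)$. We first recall the proof of the inequality of \cite{mmrv},
\begin{equation}\label{eq:mmrv}
\Ing\le I(Y;Z|W)+e .
\end{equation}
By the Markov property,
\begin{align*}
J-I(W;C)&=I(W;Y|C)+I(W;Z|Y,C)\\
&\le I(Y;Z|C)+I(W;Y|Z,C)+I(W;Z|Y,C)\le I(Y;Z|C)+e .
\end{align*}
The same holds with $D$ in place of $C$. Also $I(W;C)+I(W;D)\le I(W;C,D)+I(C;D)\le J+I(C;D)$. Adding the three inequalities gives
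\[
J\le I(Y;Z|C)+I(Y;Z|D)+I(C;D)+2e .
\]
Since $I(Y;Z)=I(Y;Z|W)+J-e$, this proves \eqref{eq:mmrv}.

Put $(Y,Z)$ in canonical variable form, with independent pairs $(Y_j,Z_j)$ of correlation $\rho_j<1$. For each $j$ with $\rho_j>\frac12$, use the realization that attains Wyner's common information \cite{xu}:
\[
Y_j=\sqrt{\rho_j}\,W_j+\sqrt{1-\rho_j}\,N_j,\qquad Z_j=\sqrt{\rho_j}\,W_j+\sqrt{1-\rho_j}\,N_j',
\]
with $W_j,N_j,N_j'$ independent standard Gaussian RVs. Let $W$ consist of these $W_j$, generated from $(Y,Z)$ conditionally independently of $(C,D)$. Such a pair contributes $\ln(1+\rho_j)\le2\rho_j^2$ to the right side of \eqref{eq:mmrv}. A pair with $\rho_j\le\frac12$ contributes $-\frac12\ln(1-\rho_j^2)\le\rho_j^2$. Sum over $j$.
\end{proof}

Given a game, introduce one source $X_v$ for each $v\in\mathcal V$, and two further sources $C,D$. Write
\[
X_z=(X_{z,a})_{a\in[k]},\qquad X_{z,<a}=(X_{z,a'})_{a'<a},\qquad Y=(X_x)_{x\in\mathcal X},\qquad Z=(X_y)_{y\in\mathcal Y}.
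\]
Define
\begin{equation}\label{eq:pen1}
\Lambda_1=\sum_{z\in\mathcal X\cup\mathcal Y}I(Y;Z|X_z)+\sum_{(z,a)\in\mathcal V}I(X_{z,a};X_{z,<a})+\sum_{(u,v)\in\mathcal L}I(X_u;X_v),
\end{equation}
and consider the linear information inequality
\begin{equation}\label{eq:game1}
I(Y;Z)\le I(Y;Z|C)+I(Y;Z|D)+I(C;D)+56k^2\Lambda_1 .
\end{equation}

\begin{theorem}[Undecidability of Problem 2]\label{thm:surface}
(a) For the game of a Turing machine $M$, inequality \eqref{eq:game1} holds for all Gaussian tuples with $Q\succ0$ if and only if $M$ does not halt.\\
(b) Given $L$ and integers $(c_S)$, each of the following questions is undecidable:
\begin{itemize}
\item[(i)] Does \eqref{eq:lin} hold under \eqref{eq:surface}, in all dimensions?
\item[(ii)] Does $\prod_{S\ne\emptyset}(\det Q_S)^{c_S}\ge1$ hold for every positive definite $Q$ with $L\times L$ blocks of arbitrary sizes?
\end{itemize}
More precisely, in each case the set of valid inequalities is complete among complements of recursively enumerable sets.
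\end{theorem}

\begin{proof}
(a) \emph{Suppose that $M$ does not halt.} Take any tuple with $Q\succ0$, and put $\Psi=P_YP_Z$. By Lemma~\ref{lem:ing}, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Psi\|_F^2\le28k^2\Lambda_1 .
\end{equation}
We may assume $\Psi\ne0$. For $x\in\mathcal X$ define
\[
E_{x,a}=P_{(X_{x,<a},X_{x,a})}-P_{X_{x,<a}}\quad(a\in[k]),\qquad E_{x,0}=P_Y-P_{X_x}.
\]
These are mutually orthogonal projections with sum $P_Y$. Define $E_{y,b}$ in the same way, with sum $P_Z$. Regard $\Psi/\|\Psi\|_F$ as a unit vector in $\mathrm{span}(Y)\otimes\mathrm{span}(Z)$. We obtain a strategy in which the outcomes $(a,b)$ have probability
\[
\frac{\|E_{x,a}\Psi E_{y,b}\|_F^2}{\|\Psi\|_F^2}=\frac{\|E_{x,a}E_{y,b}\|_F^2}{\|\Psi\|_F^2}.
\]
On outcome $0$ a player answers arbitrarily.

We first bound the probability of outcome $0$. The residual $Y'=Y-\mathbf E\{Y|X_x\}$ is independent of $X_x$, and $P_{Y'}=E_{x,0}$. By \eqref{eq:cca},
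\begin{equation}\label{eq:zero}
\|E_{x,0}\Psi\|_F^2=\|P_{Y'}P_Z\|_F^2\le2I(Y';Z)\le2I(Y';Z,X_x)=2I(Y;Z|X_x).
\end{equation}
Likewise, $\|\Psi E_{y,0}\|_F^2\le2I(Y;Z|X_y)$.

Next let $v=(z,a)\in\mathcal V$. Since $Q\succ0$, the projections $E_v$ and $P_{X_v}$ have equal rank. The range of $P_{X_v}$ lies in that of the projection $E_v+P_{X_{z,<a}}$. Hence
\[
\|E_v-P_{X_v}\|_F^2=2\tr P_{X_v}-2\tr(P_{X_v}E_v)=2\tr(P_{X_v}P_{X_{z,<a}})\le4I(X_{z,a};X_{z,<a}).
\]
For $(u,v)\in\mathcal L$, it follows that
\begin{equation}\label{eq:lose}
\|E_uE_v\|_F^2\le3\Big(\|E_u-P_{X_u}\|_F^2+\|E_v-P_{X_v}\|_F^2+\|P_{X_u}P_{X_v}\|_F^2\Big)\le12\Lambda_1,
\end{equation}
because the three terms are controlled by distinct summands of \eqref{eq:pen1}. By \eqref{eq:zero} and \eqref{eq:lose}, on each question pair in the support of $\mu$ the strategy loses with probability at most
\[
\frac{(2+12k^2)\Lambda_1}{\|\Psi\|_F^2}\le\frac{14k^2\Lambda_1}{\|\Psi\|_F^2}.
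\]
Theorem~\ref{thm:mip}(a) now gives \eqref{eq:goal}.

\emph{Suppose that $M$ halts.} Take projections as in \eqref{eq:perfect}. Let $(\eta,\eta',C,D)$ be Gaussian with the positive definite covariance
\[
\begin{pmatrix}1&1/4&1/2&1/2\\ 1/4&1&1/2&1/2\\ 1/2&1/2&1&0\\ 1/2&1/2&0&1\end{pmatrix}\otimes I_n .
\]
The $4\times4$ factor is a known violation of Ingleton's inequality \cite{sh}. Indeed, $I(\eta;\eta'|C)=I(\eta;\eta'|D)=I(C;D)=0$, whereas $m=I(\eta;\eta')=\frac n2\ln\frac{16}{15}>0$. With $\varepsilon>0$ and independent noises $N_v\in G(0,I_n)$, set
\[
X_{x,a}=\Pi_{x,a}\eta+\varepsilon N_{x,a},\qquad X_{y,b}=\Pi_{y,b}\eta'+\varepsilon N_{y,b}.
\]
The resulting tuple has $Q\succ0$, and $I(Y;Z|C)=I(Y;Z|D)=0$. By \eqref{eq:perfect}, the second and third sums in \eqref{eq:pen1} vanish. Since $\sum_aX_{x,a}=\eta+\varepsilon\sum_aN_{x,a}$, and similarly for $y$, data processing gives
\[
m-o(1)\le I(X_x;X_y)\le I(X_x;Z)\le I(Y;Z)\le m\qquad(\varepsilon\to0).
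\]
Thus $I(Y;Z|X_x)=I(Y;Z)-I(X_x;Z)\to0$, and likewise $I(Y;Z|X_y)\to0$. The left side of \eqref{eq:game1} tends to $m$ and the right side to $0$. So \eqref{eq:game1} fails for small $\varepsilon$.

(b) Each term of \eqref{eq:game1} is an integer combination of the numbers $\frac12\ln\det Q_S$. Under \eqref{eq:surface} it is the same combination of the $R_S(\Delta)$, by \eqref{eq:mi}. Every $Q\succ0$ satisfies \eqref{eq:surface} for small $\Delta$. Hence (a) reduces non-halting to both questions.

Conversely, a violation persists under small perturbations, so it has a witness with rational $Q$ and $\Delta$. For such a witness $\det Q_S$ and $e^{2R_S(\Delta)}$ are rational, and the violation can be checked exactly. Thus the invalid inequalities can be enumerated.
\end{proof}

\begin{remark}
No sound proof system with mechanically checkable proofs can derive all valid Gaussian information inequalities, since it would enumerate them. Unrestricted dimensions are essential here. For given $p_1,\dots,p_L$, questions (i) and (ii) concern polynomial inequalities in finitely many real variables and are decidable by Tarski's theorem.
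\end{remark}

\subsection{Three Distortion Levels}

In Problem 3 no condition such as \eqref{eq:surface} is imposed, and mutual informations are not available. Instead, three levels allow a linear expression to detect that a source is white on its support.

Given a game, let $q=|\mathcal X|+|\mathcal Y|$. Let $\mathcal E$ consist of $\mathcal L$ and the pairs $((z,a),(z,a'))$ with $a<a'$. Packings of projections on the graph $(\mathcal V,\mathcal E)$ were related to perfect strategies in \cite{mrv}; see \cite{mssv} for gap-preserving reductions of this kind. Introduce sources $X_v$, $v\in\mathcal V$, and one more source $X_0$. Writing $R_{uv}(\half)$ when both levels equal $\half$, define
\begin{align}
\Lambda_2={}&\sum_{v\in\mathcal V\cup\{0\}}\Big(\big[R_v(\tfrac14)-2R_v(\half)+R_v(1)\big]+\big[R_v(1)\big]\Big)+\sum_{v\in\mathcal V}\big[R_{0v}(\half)-R_0(\half)\big]\nonumber\\
&+\sum_{(u,v)\in\mathcal E}\big[R_u(\half)+R_v(\half)-R_{uv}(\half)\big].\label{eq:pen2}
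\end{align}
For a positive integer $K$, consider
\begin{equation}\label{eq:game2}
\sum_{v\in\mathcal V}R_v(\half)\le\big(q-\tfrac14\big)R_0(\half)+K\Lambda_2 .
\end{equation}

\begin{theorem}[Undecidability of Problem 3]\label{thm:three}
(a) For the game of a Turing machine $M$, inequality \eqref{eq:game2} is valid for some $K$ if and only if $M$ does not halt.\\
(b) The valid inequalities of Problem 3, with integer coefficients and arbitrary $L$, are not recursively enumerable. In particular, validity is undecidable. This remains true if only marginal RDFs and two-source joint RDFs are allowed.
\end{theorem}

\begin{proof}
The proof is given in Section~\ref{sec:app}.
\end{proof}

\section{Evaluation for Two and Three Sources}

\emph{Case 1: two sources.} Here the list stays finite even if we include $I=I(X_1;X_2)$ and the conditional RDFs $R_{1|2},R_{2|1}$, for $Q\succ0$. Put
\[
J=R_1+R_2-R_{12},\qquad u_1=R_1-R_{1|2},\qquad u_2=R_2-R_{2|1}.
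\]
Gray's inequalities \cite{gray} read $0\le J\le u_i\le I$, together with $R_{1|2},R_{2|1}\ge0$. They imply every valid linear inequality among these six quantities. Indeed, their cone is generated by the two coordinate rays of $R_{1|2}$ and $R_{2|1}$, and by
\[
(J,u_1,u_2,I)=(0,0,0,1),\ (0,1,0,1),\ (0,0,1,1),\ (0,1,1,1),\ (1,1,1,1)
\]
with $R_{1|2}=R_{2|1}=0$. Independent sources give the coordinate rays. For the others, take scalar sources with unit variances and correlation $\rho\in(0,1)$. The distortion pairs $(1,1)$, $(1-\rho^2,1)$ and $(1,1-\rho^2)$ give the first three displayed rays. At $(1-\rho^2,1-\rho^2)$ we have $R_1=R_2=I$, both conditional RDFs vanish, and water-filling gives
\[
R_{12}=\frac12\ln\frac{1+\rho}{(1-\rho)(1+2\rho)} .
\]
Thus $J/I\to0$ as $\rho\to0$, and $J/I\to1$ as $\rho\to1$. These limits give the last two rays.

\emph{Case 2: three sources.} For $L=3$, Theorem~\ref{thm:cone} adds just one inequality to nonnegativity, monotonicity and subadditivity:
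\[
2R_{123}\le R_{12}+R_{13}+R_{23}.
\]
By Remark~\ref{rem:general}, it fails for general sources and distortion measures.

Submodularity fails even for scalar Gaussian sources. Let $X_1,X_2$ be independent with unit variance, $X_3=(X_1+X_2)/\sqrt2$, and $\Delta=(\frac12,\frac12,\frac34)$. An optimal description of $X_1$, or of $X_2$, already meets the third criterion. Hence $R_{13}=R_{23}=\frac12\ln2$, $R_{123}=\ln2$ and $R_3=\frac12\ln\frac43$, so
\[
R_{13}+R_{23}<R_{123}+R_3 .
\]
By \eqref{eq:mi}, this cannot happen on the positive surface.

\section{Conclusion}

With one arbitrary distortion level per source, fractional subadditivity accounts for every linear inequality among Gaussian joint RDFs. On the positive surface, or with three levels per source, the inequalities valid in all dimensions cannot be enumerated by any algorithm, although each individual RDF is the value of a convex program. The same holds for linear information inequalities of Gaussian vectors. We have not settled the case of two levels per source, or the decidability of Problems 2 and 3 for a fixed number of sources.

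\section{Appendices}\label{sec:app}

\emph{Proof of Theorem~\ref{thm:three}.} Part (b) follows from (a). If the valid inequalities could be enumerated, we could recognize that $M$ does not halt by waiting for \eqref{eq:game2}, multiplied by $4$, to appear for some $K$. This is impossible. It remains to prove (a).

\emph{Step 1: the halting case.} Take projections as in \eqref{eq:perfect}, and put $\Pi_0=I_n$ and $n_v=\tr\Pi_v$. Let $X_v=\Pi_v\xi/\sqrt{n_v}$, with $X_v=0$ if $n_v=0$. Then $R_v(\delta)=\frac{n_v}2\ln\frac1\delta$ for $\delta\le1$. The matrix $\Sigma=\frac12I_n$ is feasible for all sources at level $\frac12$, so $R_{0v}(\half)=R_0(\half)$. For $(u,v)\in\mathcal E$ the two sources are independent, so their RDFs add. Thus $\Lambda_2=0$ and $\sum_{v\in\mathcal V}R_v(\half)=qR_0(\half)>0$. Hence \eqref{eq:game2} fails for every $K$.

\emph{Step 2: bounds for a single source.} Consider any tuple. For $v\in\mathcal V\cup\{0\}$ let $\lambda_v$, $B_v=\lambda_vA_v$, $\Sigma_v$ and $H_v$ be as in Lemma~\ref{lem:rdf}, for $S=\{v\}$ and level $\half$. By \eqref{eq:kkt},
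\begin{equation}\label{eq:lam}
\lambda_v/2=\tr\min(B_v,1).
\end{equation}
Apply \eqref{eq:dual} at level $\frac14$ with multiplier $2\lambda_v$, and at level $1$ with multiplier $\lambda_v/2$. This gives
\begin{align}
2\big[R_v(\tfrac14)-2R_v(\half)+R_v(1)\big]&\ge\tr g(B_v),\qquad g(b)=\varphi(2b)-2\varphi(b)+\varphi(b/2),\label{eq:g}\\
2R_v(1)&\ge\tr\big(\varphi(B_v/2)-\min(B_v,1)\big).\label{eq:g1}
\end{align}
On $[0,1]$ the function $g$ is concave, with $g(0)=0$ and $g(1)=\ln2-\frac12>\frac16$. So $g(b)\ge b/6$ there. For $1<b\le2$ and $t=\ln(2/b)$, we have $g(b)=e^{-t}-1+t\ge t^2/4$. For $b\ge2$, $g(b)=0$. Together with Lemma~\ref{lem:pair}, this shows that every square bracket in \eqref{eq:pen2} is nonnegative.

\emph{Step 3: normalization.} Suppose now that \eqref{eq:game2} is invalid for every $K$, and choose a violating tuple for each $K\ge2$. We shall show that $M$ halts. Asymptotic notation refers to $K\to\infty$, with the game fixed. Since $R_v(\half)\le R_{0v}(\half)$,
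\[
K\Lambda_2<\sum_{v\in\mathcal V}R_v(\half)\le|\mathcal V|R_0(\half)+\Lambda_2 .
\]
Hence $R_0(\half)>0$, every bracket in \eqref{eq:pen2} is $o(R_0(\half))$, and $R_v(\half)/R_0(\half)\le1+o(1)$. Define
\[
\tau(E)=\frac{\ln2}{2R_0(\half)}\tr E,\qquad \|E\|_\tau^2=\tau(E\T E).
\]

\emph{Step 4: each $2H_v$ is close to a projection.} Let $P_v$ be the spectral projection of $B_v$ for the interval $(1,\infty)$. Let $\Theta_v$ equal $\ln(2/B_v)$ on the range of $P_v$, and zero on its orthogonal complement. Write $\Theta_v^\pm$ for its positive and negative parts. By \eqref{eq:g} and the bounds on $g$,
\begin{equation}\label{eq:small}
\tau\big(B_v(I-P_v)\big)=o(1),\qquad\|\Theta_v^+\|_\tau=o(1).
\end{equation}
The identity $2R_v(\half)=\tr\ln^+B_v$ reads
\begin{equation}\label{eq:dim}
\frac{R_v(\half)}{R_0(\half)}=\tau(P_v)-\frac{\tau(\Theta_v)}{\ln2}.
\end{equation}
By the Cauchy--Schwarz inequality, $\tau(\Theta_v^+)\le\tau(P_v)^{1/2}\|\Theta_v^+\|_\tau$. So \eqref{eq:dim} gives $\tau(P_v)=O(1)$, and then $\tau(\Theta_v^+)=o(1)$.

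The function $\varphi(b/2)-\min(b,1)$ is at least $-b$ for $b\le1$, and at least $-\ln(2/b)$ for $b>1$. Hence \eqref{eq:g1} and \eqref{eq:small} give $-\tau(\Theta_v)\le o(1)$. Thus $\tau(\Theta_v^-)=o(1)$, and so $\tau(|\Theta_v|)=o(1)$.

We have $2H_v-P_v=I-e^{\Theta_v}$, and $|1-e^t|\le2|t|$ for $t\le\ln2$. We conclude that
\begin{equation}\label{eq:proj}
\tau(|2H_v-P_v|)=o(1),\qquad \tau\big(\min(B_v,1)\big)=\tau(P_v)+o(1),\qquad \tau(P_v)=\frac{R_v(\half)}{R_0(\half)}+o(1).
\end{equation}
In particular, since \eqref{eq:game2} is violated,
\begin{equation}\label{eq:mass}
\tau(P_0)=1+o(1),\qquad\sum_{v\in\mathcal V}\tau(P_v)\ge q-\tfrac14-o(1).
\end{equation}

\emph{Step 5: orthogonality and inclusion.} Lemma~\ref{lem:pair}(a) and \eqref{eq:proj} give
\begin{equation}\label{eq:orth}
\|P_uP_v\|_\tau^2=\tau(P_uP_v)=4\tau(H_uH_v)+o(1)=o(1),\qquad(u,v)\in\mathcal E .
\end{equation}
For $v\in\mathcal V$, Lemma~\ref{lem:pair}(b) gives $\|\Sigma_{0v}-\Sigma_0\|_\tau=o(1)$. Feasibility of $\Sigma_{0v}$ and \eqref{eq:lam} give $\tr(B_v\Sigma_{0v})\le\tr\min(B_v,1)$. Also $B_v\succeq4H_v$, because $b\ge4(1-1/b)$ for $b>0$. Therefore
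\begin{align*}
\tau(P_v)+o(1)&\ge4\tau(H_v\Sigma_{0v})=2\tau(P_v\Sigma_{0v})+o(1)=2\tau(P_v\Sigma_0)+o(1)\\
&=2\tau(P_v)-\tau(P_vP_0)+o(1).
\end{align*}
Thus $\|P_v(I-P_0)\|_\tau=o(1)$, and so
\begin{equation}\label{eq:incl}
\|P_0P_vP_0-P_v\|_\tau=o(1).
\end{equation}

\emph{Step 6: construction of a strategy.} All operators in this step have operator norm at most $k$. For each question $z$, put $\Xi_z=\sum_aP_0P_{z,a}P_0$. By \eqref{eq:orth} and \eqref{eq:incl}, $\|\Xi_z^2-\Xi_z\|_\tau=o(1)$. Let $F_z=\max(\Xi_z,1)^{-1/2}$. Since $0\le1-\max(s,1)^{-1/2}\le|s^2-s|$ for $s\ge0$, we get $\|F_z-I\|_\tau=o(1)$. Define
\[
E_{z,a}=F_zP_0P_{z,a}P_0F_z\quad(a\in[k]),\qquad E_{z,0}=P_0-\min(\Xi_z,1).
\]
These matrices are positive semidefinite with sum $P_0$, and $\|E_v-P_v\|_\tau=o(1)$ for $v\in\mathcal V$. It follows that $\tau(E_v)=\tau(E_vP_0)=\tau(P_v)+o(1)$. By \eqref{eq:mass} and \eqref{eq:orth},
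\[
\sum_z\tau(E_{z,0})\le\tfrac14+o(1),\qquad \tau(E_uE_v)=o(1)\quad\big((u,v)\in\mathcal L\big).
\]
Let $(e_j)$ be a real orthonormal basis of the range of $P_0$, and take $\omega=(\tr P_0)^{-1/2}\sum_je_j\otimes e_j$. With the measurements $E_{z,a}$, the outcomes $(a,b)$ have probability $\tau(E_{x,a}E_{y,b})/\tau(P_0)$. On outcome $0$ a player answers arbitrarily. On each question pair $(x,y)$ in the support of $\mu$, the probability of losing is at most
\[
\frac{\tau(E_{x,0})+\tau(E_{y,0})+o(1)}{\tau(P_0)}\le\frac14+o(1).
\]
For large $K$ this is less than $\frac12$. By Theorem~\ref{thm:mip}(a), $M$ halts. \hfill$\square$

\end{document}
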